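# A Constant Offline Ratio for Submodular Maximization Need Not Give Any Constant Ratio Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial submodular maximization is evaluated by $\alpha$-regret, where $\alpha$ is the ratio of an offline approximation algorithm. This paper shows that this benchmark can be out of reach by an unbounded factor. We construct a class of downward-closed constraints with polynomial-size descriptions and a polynomial-time membership test. Over this class, every monotone submodular function can be maximized within a factor $1/20$ in polynomial time. Assuming indistinguishability obfuscation and decisional Diffie–Hellman, the class has no efficient no-$\alpha$-regret algorithm for any constant $\alpha>0$. This holds against an oblivious adversary whose rewards are scaled matroid rank functions, each revealed after its round as a polynomial-size circuit. Hence no general efficient reduction from online to offline submodular maximization exists, even with an arbitrary constant loss.

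## 1 Introduction

In online submodular maximization, a learner repeatedly chooses a feasible action and then learns about a reward selected by an adversary. Finding the best fixed action is NP-hard, so the learner competes with an $\alpha$ fraction of its value. The customary target for $\alpha$ is the ratio available offline. Pedramfar et al. (2024) reach such targets for four classes of DR-submodular problems under four kinds of feedback. Table 1 lists related results.

These results raise a basic question: *does an efficient offline approximation always have an efficient online counterpart?* For linear rewards it does (Kakade et al., 2009). For submodular rewards, the known transfers need a particular structure in the offline analysis (Niazadeh et al., 2021; Pedramfar and Aggarwal, 2024; Quinn and Aggarwal, 2026). Roughgarden and Wang (2018) note the lack of a general reduction and ask for a natural problem whose offline and online versions are provably different.

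We answer the first question negatively for monotone submodular rewards: a constant offline ratio can be lost entirely.

**Table 1.** Ratios attainable efficiently offline and against an adversary.

| Rewards | Constraint | Offline | Online | Reference |
|---|---|---|---|---|
| Linear | any | $\alpha$ | $\alpha$ | Kakade et al. (2009) |
| Monotone submodular | cardinality | $1-1/e$ | $1-1/e$ | Streeter and Golovin (2008) |
| Monotone submodular | matroid | $1-1/e$ | $1-1/e$ | Wan and Zhang (2026), with bandit feedback |
| Submodular | none | $1/2$ | $1/2$ | Roughgarden and Wang (2018) |
| Monotone DR-submodular | convex, contains $0$ | $1-1/e$ | $1-1/e$ | Pedramfar et al. (2024) |
| DR-submodular | convex, downward-closed | between $0.4641$ and $0.4705$ | $\ge0.4641$ | Chen et al. (2027); Aggarwal and Du (2026) |
| Monotone submodular | explicit, downward-closed | $\ge 1/20$ | **no constant** | **This paper**, under Assumption 1 |

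The main contributions are the following.

1. We construct explicit constraints with a $1/20$-approximation algorithm for **all** monotone submodular functions. The algorithm uses only value queries to the objective, and its guarantee is unconditional (Theorem 1).
2. On these constraints, no efficient learner attains any constant ratio, even with complete descriptions of past rewards (Theorems 2 and 3).
3. The ratio $1/20$ remains efficiently attainable for i.i.d. rewards. So the stochastic and adversarial problems are also separated by an unbounded factor (Corollary 1).

Earlier offline–online separations design the rewards so that each one carries a hint for the offline algorithm (see Appendix A). That option is unavailable here, since the offline algorithm must handle every monotone submodular function. We instead arrange that any function which is small on the currently accessible solutions is forced, by submodularity, to act as a decryption oracle.

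The result has two limits. The constraints are engineered, so the request for a natural problem is met only on the side of the rewards. The actions are sets, and this matters: for monotone rewards over convex sets with a linear optimization oracle, Pedramfar et al. (2024) always obtain a constant ratio.

## 2 Background and Notation

Throughout, $f$ denotes a monotone submodular set function with $f(\emptyset)=0$, and $f(e\mid A)=f(A\cup\{e\})-f(A)$. For a vector $w$, write $w(A)=\sum_{e\in A}w_e$. The random set $W[\theta]$ keeps each element of $W$ independently with probability $\theta$. A family $\mathcal K$ is *downward-closed* if it contains all subsets of its members. Value queries and arithmetic on their answers have unit cost.

### 2.1 Problem Setup

The learner receives a description of $\mathcal K\subseteq2^{[n]}$ and the horizon $T$. Before play begins, the adversary fixes circuits computing monotone submodular functions $f_1,\dots,f_T$ with values in $[0,1]$. In round $t$, the learner plays $S_t\in\mathcal K$ and then receives the circuit for $f_t$. Its $\alpha$-regret is
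$$\mathcal R_\alpha=\alpha\max_{S\in\mathcal K}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(S_t).$$
A learner is *efficient* if its running time is polynomial in $n$, $T$ and the lengths of its inputs. It is *no-$\alpha$-regret* if $\mathbb E\mathcal R_\alpha\le\mathrm{poly}(n)\,T^{1-c}$ for some constant $c>0$.

**Remark 1.** A circuit for $f_t$ can simulate value queries and bandit feedback, exact or noisy. Our lower bound therefore covers these models as well.

**Assumption 1.** The following hold against polynomial-size circuits.

1. *Indistinguishability obfuscation.* A randomized polynomial-time algorithm $i\mathcal O$ maps each circuit to one computing the same function. Obfuscations of equivalent circuits of equal size are indistinguishable.
2. *Decisional Diffie–Hellman (DDH).* In a family of efficiently represented groups $\mathbb G=\langle g\rangle$ of prime order $Q$, the triples $(g^a,g^b,g^{ab})$ and $(g^a,g^b,g^c)$ are indistinguishable for uniform $a,b,c$.

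Jain et al. (2021) construct obfuscation from well-studied assumptions. DDH implies that discrete logarithms are hard and that ElGamal encryption is semantically secure. It also yields *puncturable pseudorandom functions* (PRFs). For such a function $F$, a key punctured at $x$ evaluates $F$ everywhere except at $x$, and $F(x)$ is indistinguishable from uniform given that key (see Sahai and Waters, 2014).

**Remark 2.** Some hardness assumption is necessary. If $\mathsf P=\mathsf{NP}$, the exponential weights distribution over $\mathcal K$ can be sampled approximately in polynomial time (Jerrum et al., 1986), which gives $\alpha=1$.

## 3 Proposed Construction and Algorithm

Fix an integer $P\ge2$. Put $B=2^{2P+1}$ and $\sigma=B^{-3^P}$. For $0\le p\le P$, let
$$d_p=\sigma B^{3^{P-p}},\qquad s_p=2^{-p}\sigma .$$
For $1\le p\le P$, let $\rho_p=d_p/d_{p-1}$ and $\rho_{P+p}=s_p/d_p$. Then $d_0=1$, and
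$$\rho_p\le B^{-2},\qquad \rho_{P+p}\le B^{-1},\qquad d_p\rho_p\le\sigma/B. \tag{1}$$

The ground set is $V=[m]$, where $m$ is a power of $16$ that is sufficiently large in terms of $P$. Put $\lambda=s_Pm$, an integer. Until Theorem 3, hidden constants and exponents may depend on $P$.

The construction rests on four ideas.

**1. Small families that imitate random sets.** For all submodular functions at once, a polynomial-size family can stand in for an independent random set. We call such a family a *cloud*. The Gaussian comparison behind the next lemma is an idea of Adamczyk, Ueltzen and Vondrák (2026), as described by Chen et al. (2027). Appendix C proves the version needed here.

**Lemma 1.** Fix $\rho\in(0,1)$. For all large $L$ with $\rho L$ an integer, there are $L^{O_\rho(1)}$ sets $\Gamma_\gamma\subseteq[L]$ of size $\rho L$, and a distribution $\mu$ on their indices, such that every $f$ on $[L]$ satisfies
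$$\mathbb E_{\gamma\sim\mu}f(\Gamma_\gamma)\ge\tfrac34\,\mathbb Ef([L][\rho]).$$

**2. Sets that carry their names.** A *kind* is an index $k\in[2P]$. A *name* is a string of $\ell=\lceil m^{1/5}\rceil$ bits. Let $\Sigma=\mathbb F_2^h$, where $\log^2m\le2^h<2\log^2m$.

Let $C$ be the binary linear code of Lemma 4 in Appendix B. In its message space, reserve a separate block of $\ell$ bits for each pair $(k,a)\in[2P]\times[h]$. Define $C_k(y)\in\Sigma^m$ as follows: bit $a$ of symbol $i$ is bit $i$ of the codeword whose message has $y$ in block $(k,a)$ and zeros elsewhere.

For each kind $k$, take a cloud $(\Gamma^k_\gamma,\mu_k)$ with density $\rho_k$ and $L=m^4$, indexed by $\gamma=1,2,\dots$. Also take an independent uniformly random map $\pi_k:V\times\Sigma\to[L]$. The *pieces* of kind $k$ and name $y$ are
$$M_k(y,\gamma)=\{i\in V:\pi_k(i,C_k(y)_i)\in\Gamma^k_\gamma\}.$$
We call $\rho_k$ the density of such a piece.

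**Lemma 2.** With probability $1-o(1)$ over the maps $\pi_k$, the following hold.

(a) For all $k$, $y$ and $f$, we have $\mathbb E_{\gamma\sim\mu_k}f(M_k(y,\gamma))\ge\frac34\mathbb Ef(V[\rho_k])$.

(b) Take at most $P+1$ pieces, no two sharing both kind and name. The size of their intersection is within a factor $2$ of $m$ times the product of their densities.

(c) A polynomial-time procedure $\mathrm{Decode}(w)$ maps $w\in[0,1]^V$ to a list of (kind, name) pairs with this property. Let $A_1,\dots,A_q$ be pieces of distinct kinds $k_1,\dots,k_q$, where $q\le P+1$. If none of the pieces indexed by $J\subseteq[q]$ is listed, then
$$w\Big(\bigcap_{a\le q}A_a\Big)\le2\prod_{a\in J}\rho_{k_a}\cdot w\Big(\bigcap_{a\notin J}A_a\Big)+\frac\lambda8 .$$
An empty intersection means $V$.

The proof is in Appendix C. We fix maps with these properties.

**3. Defeating one epoch opens the next.** Large feasible sets belong to *epochs*, and using epoch $j$ requires a key $\kappa_j$. An epoch uses only one member of each cloud, namely the member whose index is encrypted in the cloud's name. A reward can be small on all these members, but by Lemma 2(a) it cannot be small on a whole cloud. Such a reward therefore distinguishes encryptions of the correct index from encryptions of zero. The offline algorithm uses this to decrypt $\kappa_{j+1}$. An online learner obtains that key one round too late.

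**4. Nesting.** A reward may concentrate on a region whose feasible sets are still locked. We therefore repeat the construction inside every region, with sets of half the size. The offline algorithm loses this factor $2$ only once. Sets that need no key become available only after $P$ halvings, when they are too small to help the learner.

### 3.1 The Constraint

Choose $\mathbb G$ with security parameter $m^{\Omega(1)}$, so that its elements have unique encodings of at most $m^{1/6}$ bits. Let $1\le N<2^{m^{1/6}}$. Two independent puncturable PRFs supply the secrets. The value $F_1(j)$ gives $a_j\in\mathbb Z_Q$ and encryption coins, and $F_2(j)$ gives $\kappa_j\in\mathbb Z_Q$. Define
$$\mathrm{Enc}_j(x;r)=(g^r,g^{a_jr+x})\quad(j\le N),\qquad \mathrm{Enc}_{N+1}(x;r)=(1,1).$$
On input $j\in[N+1]$, a circuit $\Pi$ outputs the *lock* $g^{\kappa_j}$. If $j\le N$, it also outputs $g^{a_j}$ and an encryption under $\mathrm{Enc}_j$ of each bit of $\kappa_{j+1}$.

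A *node* of depth $p\le P$ is a sequence
$$\nu=((j_1,u_1,\gamma_1),\dots,(j_p,u_p,\gamma_p)),$$
where $j_i\in[N+1]$, $u_i\in\mathbb G^2$, and $\gamma_i$ indexes the cloud of kind $i$. For $p\ge1$, its name is this sequence with the final index $\gamma_p$ omitted, and its piece is $U_\nu=M_p(\mathrm{name}(\nu),\gamma_p)$. Its *region* $W_\nu$ is the intersection of the pieces of all its nonempty prefixes. The root has depth $0$ and region $V$.

A *leaf* of depth $p\ge1$ and epoch $j_p$ is a set
$$X=W_\nu\cap M_{P+p}\big((\nu,r,\kappa_{j_p}),\gamma'\big),\qquad\text{where }u_p=\mathrm{Enc}_{j_p}(\gamma_p;r). \tag{2}$$
The index $\gamma'$ is arbitrary. We call the last piece the *seal* of $X$. All these names fit in $\ell$ bits. The constraint is
$$\mathcal K=\{S:|S|\le\lambda\}\ \cup\ \{S:S\text{ is contained in a leaf}\}.$$

Its description consists of the parameters, the clouds, the maps $\pi_k$, the key $\kappa_1$ and $i\mathcal O(\Pi)$. Circuits are padded before obfuscation to the fixed polynomial size needed in Appendix E. Let $\mathcal C_P$ be the class of all such descriptions.

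### 3.2 The Offline Algorithm

For a node $\nu$ of depth $q<P$, put
$$\theta_q=\rho_{q+1}\rho_{P+q+1}=s_{q+1}/d_q,\qquad \Phi_\nu=\mathbb Ef(W_\nu[\theta_q]).$$
For its child $\nu'$ with last triple $(j,u,\gamma)$, put
$$\Psi(j,u,\gamma)=\mathbb Ef(W_{\nu'}[\rho_{P+q+1}]).$$
Each expectation below is estimated from $m$ fresh samples, and $r$ is uniform in $\mathbb Z_Q$.

> **Algorithm 1: $\mathrm{Round}(\nu)$**
>
> *Subroutine $\mathrm{Read}(j)$.* For each ciphertext $c$ in $\Pi(j)$, estimate $\max_\gamma\mathbb E_r\Psi(j,\,c^\gamma\cdot\mathrm{Enc}_j(0;r),\,\gamma)$. Guess the bit $1$ if this is below $5/8$ of the estimate of $\Phi_\nu$, and $0$ otherwise. Succeed if the guessed string opens lock $j+1$.
>
> 1. Set $lo=1$ and $hi=N+1$.
> 2. While $lo<hi$, let $j=\lfloor(lo+hi)/2\rfloor$. If $\mathrm{Read}(j)$ succeeds, store $\kappa_{j+1}$ and set $lo=j+1$. Otherwise set $hi=j$.
> 3. Let $j=lo$. For every $\gamma$, for $m$ random values of $r$, and for every $\gamma'$, form the leaf (2) at the child $(j,\mathrm{Enc}_j(\gamma;r),\gamma)$. Return the best of these leaves.

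> **Algorithm 2: Offline maximization**
>
> 1. Obtain $G$ by $\lambda$ greedy steps, and return it if $f(G)=0$. Make $G$ a candidate and the root active.
> 2. Make $P$ passes. In each pass, process every active node $\nu$ of depth $q<P$ as follows.
>    - Add $\mathrm{Round}(\nu)$ to the candidates.
>    - Draw $m$ copies of $R=W_\nu[\theta_q]$, each with weights $w_e=f(e\mid G\cup R)$. Keep the copy that minimizes $f(R)+4\theta_qw(W_\nu)$.
>    - Run $\mathrm{Decode}(\lambda w/f(G))$. Every leaf whose seal is listed becomes a candidate. The nodes whose names are listed are active in the next pass.
> 3. Return the best candidate.

### 3.3 The Adversary

Fix a round $t\le N$. Call a node *stale* if its last triple $(j,u,\gamma)$ has $j\le t$ and $u$ is an encryption of $\gamma$ under $\mathrm{Enc}_j$. At most one stale node has any given name.

For a stale node $\nu$, let $\mathrm{Sh}(\nu)$ be the set of stale nodes that share a name with a nonempty prefix of $\nu$. This set contains $\nu$ and has at most one node of each depth. Put
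$$Y_\nu=W_\nu\setminus\bigcup_{\nu'\in\mathrm{Sh}(\nu),\ \nu'\ne\nu}W_{\nu'}.$$
Let $H=\sigma m/4$ and $\tau=2H/\lambda=2^{P-1}$. For a set $J$ of stale nodes, define
$$\psi(S,J)=\Big|S\cup\bigcup_{\nu\in J}Y_\nu\Big|-\sum_{\nu\in J}(|Y_\nu|-\lambda),\qquad \mathrm{rk}_t(S)=\min\Big\{H,\ \min_{|J|\le\tau}\psi(S,J)\Big\}. \tag{3}$$
The reward in round $t$ is $f_t=\mathrm{rk}_t/H$. Formula (3) is the matroid construction of Balcan and Harvey (2018).

## 4 Approximation and $\alpha$-Regret Guarantees

**Theorem 1.** For every description in $\mathcal C_P$, membership in $\mathcal K$ is decidable in polynomial time. For every monotone submodular $f$ with $f(\emptyset)=0$, Algorithm 2 runs in polynomial time and returns $S\in\mathcal K$ such that, with probability $1-e^{-\Omega(m)}$,
$$f(S)\ge\tfrac1{20}\max_{X\in\mathcal K}f(X).$$

The proof is in Appendix D.

**Theorem 2.** Suppose Assumption 1 holds. Fix $P$, an efficient learner, and a polynomially bounded horizon $T=T(m)$. For all large $m$, there are a description in $\mathcal C_P$ and scaled matroid rank functions $f_1,\dots,f_T$ such that
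$$\max_{S\in\mathcal K}\sum_tf_t(S)=T\qquad\text{and}\qquad\mathbb E\sum_tf_t(S_t)\le4P2^{-P}\,T+1 .$$
The description and each reward circuit have size $m^{O_P(1)}$, with an exponent independent of the learner and of $T$.

The proof is in Appendix E. The offline ratio does not depend on $P$, while the online ratio tends to zero. Padding combines all values of $P$ into one problem.

**Theorem 3 (Main theorem).** Under Assumption 1, there is a class of downward-closed constraints, with polynomial-size descriptions and a polynomial-time membership test, such that:

1. monotone submodular maximization over the class has a randomized polynomial-time $1/20$-approximation algorithm;
2. for every constant $\alpha>0$, no efficient learner is no-$\alpha$-regret over the class, even when all reward circuits have size bounded by one fixed polynomial in $n$.

*Proof.* Choose $c_P$ so that $m^{c_P}$ bounds the sizes and running times in Theorems 1 and 2. Extend each ground set in $\mathcal C_P$ to $n=m^{c_P}$ elements by adding elements that lie in no feasible set. Take the union of these classes over $P$. The algorithms read $P$ and the clouds from the description, so one polynomial in $n$ now bounds all sizes and running times. This proves the first claim.

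Suppose an efficient learner has $\mathbb E\mathcal R_\alpha\le n^aT^{1-c}$. Choose $P$ with $4P2^{-P}\le\alpha/2$, and take $T=\lceil n^{(a+1)/c}\rceil$. For this fixed $P$, both $T$ and the learner's running time are polynomial in $m$. Theorem 2 gives $\mathbb E\mathcal R_\alpha\ge\alpha T/2-1$, whereas $n^aT^{1-c}\le T/n$. This is a contradiction for large $n$. ∎

**Corollary 1.** On the same class, an efficient learner has $\mathbb E\mathcal R_{1/20}=O(\sqrt{nT})$ when the rewards are i.i.d.

*Proof.* In round $t\ge2$, run Algorithm 2 $O(\log T)$ times on the average of the past rewards, and play the best output. By Hoeffding's inequality over $2^n$ sets, the expected uniform distance between this average and the mean reward is $O(\sqrt{n/t})$. Sum over $t$, and apply the same bound at $t=T$ to the optimum in hindsight. ∎

## References

- Adamczyk, Ueltzen and Vondrák. Preprint, 2026. Cited as [AUV26] in Chen et al. (2027).
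- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- D. Boneh, A. Sahai and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. *EUROCRYPT*, 2006.
- M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
- S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2027.
- S. Dobzinski and J. Vondrák. From query complexity to computational complexity. *STOC*, 2012.
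- M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *FOCS*, 2017.
- U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 2009.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.
- S. Kakade, A. Kalai and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.
- R. Niazadeh, N. Golrezaei, J. Wang, F. Susan and A. Badanidiyuru. Online learning via offline greedy algorithms. arXiv:2102.11050, 2021.
- M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.
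- M. Pedramfar, Y. Nadew, C. Quinn and V. Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. *ICLR*, 2024.
- C. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
- T. Roughgarden and J. Wang. An optimal algorithm for online unconstrained submodular maximization. arXiv:1806.03349, 2018.
- A. Sahai and B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. *STOC*, 2014.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 2001.
- Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints. arXiv:2608.24627, 2026.

## A Details of Related Works

### A.1 Offline-to-online transfers

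Kakade et al. (2009) convert arbitrary approximation algorithms for linear objectives. Dudík et al. (2017) treat certain nonlinear problems whose approximation algorithms are based on relaxations or are maximal-in-range. Niazadeh et al. (2021) convert greedy algorithms that satisfy an approachability condition. Pedramfar and Aggarwal (2024) and Quinn and Aggarwal (2026) require a linear upper bound on the approximation shortfall. Theorem 3 shows that any efficient transfer for submodular rewards needs some hypothesis beyond the offline guarantee.

### A.2 Separations and techniques

Hazan and Koren (2016) separate optimization from online learning in an oracle model with unstructured rewards. Blum (1994) and Bun (2020) give cryptographic separations from online learning for specially built concept classes. In Theorem 3, the offline algorithm covers the whole class of monotone submodular functions, and the learner sees the constraint and past rewards explicitly.

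Several of our tools have earlier sources, in addition to those credited in Section 3. List-decodable codes were used for submodular hardness by Dobzinski and Vondrák (2012). Searching for the index at which a black box stops decrypting resembles traitor tracing (Boneh et al., 2006). The hybrid argument follows the punctured-programs method of Sahai and Waters (2014).

## B Useful Lemmas

**Lemma 3 (Standard facts).** Every $f$ satisfies the following.

(a) $f(X)\le f(A)+\sum_{e\in X}f(e\mid A)$.

(b) (Feige, 2009.) If a random set $A$ contains each element of $X$ with probability at least $p$, then $\mathbb Ef(A)\ge pf(X)$. In particular, $\mathbb Ef(W[\theta'])\ge\min\{1,\theta'/\theta\}\,\mathbb Ef(W[\theta])$.

(c) $\theta\sum_{e\in W}\mathbb Ef(e\mid W[\theta])\le\mathbb Ef(W[\theta])$.

(d) If $G$ results from $\lambda$ greedy steps, then $f(e\mid G)\le f(G)/\lambda$ for all $e$.

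For (c), expand $f(W[\theta])$ into marginals along a fixed order and use diminishing returns. For (d), each greedy gain is at least $f(e\mid G)$.

**Lemma 4 (Reed–Solomon concatenated with Hadamard; see Sudan et al., 2001).** For $m$ a power of $16$, there is an efficiently computable linear map $C:\mathbb F_2^{m^{1/4}}\to\mathbb F_2^m$ such that:

(a) $\big|\sum_i(-1)^{C(z)_i}\big|\le m^{3/4}$ for all $z\ne0$;

(b) for each constant $c$, given $v\in[-1,1]^m$, one can list in polynomial time all $z$ with $\sum_iv_i(-1)^{C(z)_i}\ge m/\log^cm$.

The outer code uses polynomials of degree less than $m^{1/4}$ over the field of size $\sqrt m$. Real inputs reduce to sign inputs because $v$ is a convex combination of its at most $m+1$ thresholded sign vectors.

**Lemma 5 (Slepian-type comparison).** Let $X,X'$ be centered Gaussian vectors with unit variances, with $\mathbb EX_eX_{e'}\le\mathbb EX'_eX'_{e'}$ for all $e\ne e'$. For every $f$ and $b$,
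$$\mathbb Ef(\{e:X_e\ge b\})\ge\mathbb Ef(\{e:X'_e\ge b\}).$$

*Proof.* Let $F$ be the multilinear extension of $f$. Let $s:\mathbb R\to[0,1]$ be smooth and nondecreasing with bounded derivatives. The function $\phi(x)=F((s(x_e))_e)$ has $\partial_e\partial_{e'}\phi\le0$ for $e\ne e'$. Take $X,X'$ independent and put $X^{(u)}=\sqrt{1-u}\,X+\sqrt u\,X'$. Gaussian integration by parts gives
$$\frac{d}{du}\mathbb E\phi(X^{(u)})=\frac12\sum_{e\ne e'}\big(\mathbb EX'_eX'_{e'}-\mathbb EX_eX_{e'}\big)\,\mathbb E\,\partial_e\partial_{e'}\phi(X^{(u)})\le0 .$$
Now let $s$ tend to the indicator of $[b,\infty)$. ∎

**Lemma 6 (After Balcan and Harvey, 2018).** Suppose $|Y_\nu\cap Y_{\nu'}|\le\Delta:=\lambda/(2\tau)$ for all $\nu\ne\nu'$. Then (3) defines a matroid rank function $\mathrm{rk}$, and:

(a) $\mathrm{rk}(Y_\nu)\le\lambda$;

(b) $\mathrm{rk}(X)=H$ whenever $|X|\ge H$ and $|X\cap Y_\nu|\le\Delta$ for all $\nu$;

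(c) if $J$ attains $\min_{|J|\le\tau}\psi(S,J)$, then $|S\cap Y_\nu|\ge\lambda/2$ for all $\nu\in J$.

*Proof.* The function $\psi$ is a coverage function minus a modular function, so it is jointly submodular in $(S,J)$. For $|J|\le2\tau$,
$$\psi(S,J)\ge\psi(\emptyset,J)\ge\lambda|J|-\Delta|J|^2/2\ge\lambda|J|/2 .$$
The right side is at least $H$ when $|J|\ge\tau$. Hence $\mathrm{rk}(S)\le\psi(S,J)$ whenever $|J|\le2\tau$. Also, $\mathrm{rk}$ is monotone and integer-valued, with $0\le\mathrm{rk}(S)\le|S|$.

Consider two sets $S,S'$. If one has rank $H$, the submodular inequality follows from monotonicity. Otherwise, let $J,J'$ be their minimizers. Then
$$\mathrm{rk}(S)+\mathrm{rk}(S')\ge\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J')\ge\mathrm{rk}(S\cup S')+\mathrm{rk}(S\cap S').$$

For (a), take $J=\{\nu\}$. For (b), use $\psi(X,J)\ge\lambda|J|/2+|X|-\Delta|J|\ge H$. For (c), the inequality $\psi(S,J)\le\psi(S,J\setminus\{\nu\})$ says that at least $\lambda$ elements of $Y_\nu$ lie in $S$ or in the other sets indexed by $J$. Those other sets account for at most $\tau\Delta=\lambda/2$ elements. ∎

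## C Clouds and Pieces

**Proof of Lemma 1.** Let $\varepsilon>0$ be small. In this proof, $o(1)$ tends to zero as $L\to\infty$ and then $\varepsilon\to0$, uniformly in $f$. Write $\Phi=\mathbb Ef([L][\rho])$, and choose $b$ with $\Pr[\mathcal N(0,1)\ge b]=0.9\rho$.

By the Gilbert–Varshamov bound, there are unit vectors $v_1,\dots,v_L\in\mathbb R^d$, with $d=\Theta_\varepsilon(\log L)$, whose pairwise inner products are at most $\varepsilon$. Let $Z\sim\mathcal N(0,I_d)$ and $A=\{e:\langle v_e,Z\rangle\ge b\}$.

Apply Lemma 5 with $X'_e=\sqrt\varepsilon\,\xi_0+\sqrt{1-\varepsilon}\,\xi_e$, where the $\xi$'s are independent standard Gaussians. Given $\xi_0$, the events $X'_e\ge b$ are independent, and their common probability tends to $0.9\rho$. Lemma 3(b) gives
$$\mathbb Ef(A)\ge(0.9-o(1))\Phi .$$

Round each coordinate of $Z$, independently and without bias, to an adjacent multiple of $\varepsilon$. Call the result $\hat Z$. For $\gamma\in\varepsilon\mathbb Z^d$, let $\Gamma_\gamma=\{e:\langle v_e,\gamma\rangle\ge b-\sqrt\varepsilon\}$. Given $Z$, the variable $\langle v_e,\hat Z-Z\rangle$ has mean zero and variance at most $\varepsilon^2/4$. Therefore
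$$\Pr\big[|\langle v_e,\hat Z-Z\rangle|>\sqrt\varepsilon\ \big|\ Z\big]\le\varepsilon/4. \tag{4}$$
By Lemma 3(b), $\mathbb Ef(\Gamma_{\hat Z})\ge(1-\varepsilon/4)\,\mathbb Ef(A)$.

Retain the indices $\gamma$ with $\|\gamma\|_1\le2d$ and $|\Gamma_\gamma|\le\rho L$. There are at most $2^{O(d/\varepsilon)}=L^{O_\varepsilon(1)}$ of them. We claim that $\hat Z$ is retained with probability $1-o(1)$.

The norm condition follows from the law of large numbers. For the size condition, every element of $\Gamma_{\hat Z}$ either satisfies the event in (4) or has $\langle v_e,Z\rangle\ge b-2\sqrt\varepsilon$. The fraction of elements of the first type has mean $o(1)$. The fraction of the second type has mean $0.9\rho+o(1)$ and variance $o(1)$, because all pairwise correlations are at most $\varepsilon$. The claim follows from Markov's and Chebyshev's inequalities.

Let $\mu$ be the law of $\hat Z$, with discarded outcomes sent to an arbitrary retained index. This loses at most $o(1)f([L])\le o(1)\Phi/\rho$. Enlarge each retained set to size $\rho L$, and fix $\varepsilon$ small enough in terms of $\rho$. ∎

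**Proof of Lemma 2.**

(a) Since $(m|\Sigma|)^2=o(L)$, all maps $\pi_k$ are injective with probability $1-o(1)$. Then $\iota(i)=\pi_k(i,C_k(y)_i)$ is injective for every $y$. Apply Lemma 1 to the function $A\mapsto f(\iota^{-1}(A))$.

(b) Expand the indicator of the zero symbol in characters and use Lemma 4(a). For $y\ne y'$, this shows that $C_k(y)$ and $C_k(y')$ agree in at most $m/|\Sigma|+m^{3/4}=o(m)$ positions.

Fix the kinds, names and indices of the pieces. Outside $o(m)$ exceptional positions, the events that $i$ belongs to the intersection are independent, with probability equal to the product of the densities. By Hoeffding's inequality, the claim fails with probability $e^{-\Omega(m)}$. There are only $2^{O(\ell)}$ choices of pieces.

(c) We have $|\Sigma|\ge\log^2m$, and there are polynomially many triples $(i,k,\gamma)$. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy
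$$\Pr_{\xi\in\Sigma}[\pi_k(i,\xi)\in\Gamma^k_\gamma]\le2^{1/(P+1)}\rho_k. \tag{5}$$

The procedure Decode enumerates all $q\le P+1$, all distinct kinds $k_1,\dots,k_q$, and all indices $\gamma_1,\dots,\gamma_q$. For each choice, it forms the functions
$$\phi_i(\xi_1,\dots,\xi_q)=w_i\prod_a\mathbf 1[\pi_{k_a}(i,\xi_a)\in\Gamma^{k_a}_{\gamma_a}]$$
on $\Sigma^q$. Their Fourier coefficients $\hat\phi_i(\chi)$ lie in $[-1,1]$. For each character $\chi$, it uses Lemma 4(b) to find all $z$ with
$$\sum_i\hat\phi_i(\chi)(-1)^{C(z)_i}\ge\frac{\lambda}{8|\Sigma|^q}.$$
It lists the content of every block of each such $z$, together with that block's kind. This takes polynomial time because $|\Sigma|^q$ is polylogarithmic.

Now let $A_a=M_{k_a}(y_a,\gamma_a)$. By linearity of $C$,
$$w\Big(\bigcap_aA_a\Big)=\sum_\chi\sum_i\hat\phi_i(\chi)(-1)^{C(z_\chi)_i},$$
where $z_\chi$ has $y_a$ in each block of kind $k_a$ on whose bit $\chi$ depends, and zeros elsewhere.

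A character that depends on some $\xi_a$ with $a\in J$ contributes less than $\lambda/(8|\Sigma|^q)$, since otherwise $(k_a,y_a)$ would be listed. These characters contribute at most $\lambda/8$ in total. Summing over the remaining characters averages each $\phi_i$ over $(\xi_a)_{a\in J}$. By (5), that sum is at most the first term of the claimed bound. ∎

## D Proof of Theorem 1

**Membership.** Suppose $|S|>\lambda$ and $S$ lies in a leaf. If $\mathrm{Decode}(\mathbf 1_S)$ did not list the leaf's seal, Lemma 2(c) would give $|S|\le2|S|/B+\lambda/8$, which is false.

It therefore suffices to examine each listed seal name $(\nu,r,\kappa)$. Check that $\kappa$ opens the lock of the last epoch in $\nu$, and check the encryption condition in (2). Then test containment for every $\gamma'$. In particular, **from such a set $S$ one can efficiently recover the key of any leaf containing it.**

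**Rounding.** We show that, with probability $1-e^{-\Omega(m)}$,
$$f(\mathrm{Round}(\nu))\ge\Phi_\nu/3. \tag{6}$$
Assume $\Phi_\nu>0$. By Lemma 3(b), every subset of $W_\nu$ has value at most $\Phi_\nu/\theta_q$. Since $\theta_q$ is a constant, all estimates are within $\Phi_\nu/100$ of their targets, except with probability $e^{-\Omega(m)}$.

Apply Lemma 2(a) to the monotone submodular function $A\mapsto\mathbb Ef((W_\nu\cap A)[\rho_{P+q+1}])$. For every $j$ and $u$, it gives
$$\mathbb E_{\gamma\sim\mu_{q+1}}\Psi(j,u,\gamma)\ge\tfrac34\Phi_\nu. \tag{7}$$
For $\beta\in\{0,1\}$, define
$$v_j^\beta=\max_\gamma\mathbb E_r\Psi(j,\mathrm{Enc}_j(\beta\gamma;r),\gamma).$$
When $\beta=0$ or $j=N+1$, the ciphertext does not depend on $\gamma$. Hence (7) implies $v_j^0\ge\frac34\Phi_\nu$ for all $j$, and $v_{N+1}^1\ge\frac34\Phi_\nu$.

If $c$ encrypts the bit $\beta$, then $c^\gamma\cdot\mathrm{Enc}_j(0;r)$ is a uniformly random encryption of $\beta\gamma$. So the quantity that $\mathrm{Read}(j)$ estimates for $c$ is exactly $v_j^\beta$. If $v_j^1\le\Phi_\nu/2$, every bit is guessed correctly. Thus a failure of $\mathrm{Read}(j)$ implies $v_j^1>\Phi_\nu/2$.

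The binary search therefore maintains two invariants: the key $\kappa_{lo}$ is known, and $v_{hi}^1>\Phi_\nu/2$. Both hold for the final index $j$.

For each child $\nu'$ and each seal name, apply Lemma 2(a) to $A\mapsto f(W_{\nu'}\cap A)$. Some $\gamma'$ then gives a leaf of value at least $\frac34\Psi(j,u,\gamma)$. For the index $\gamma$ attaining $v_j^1$, the best leaf over $\gamma'$ thus has expected value greater than $\frac38\Phi_\nu$ over $r$. By Hoeffding's inequality, the best of $m$ samples has value at least $\Phi_\nu/3$, except with probability $e^{-\Omega(m)}$. This proves (6).

**Approximation.** Each list has polynomial length, and there are $P$ passes. So Algorithm 2 processes polynomially many nodes. By Lemma 3(d), its inputs to Decode lie in $[0,1]^V$.

By Lemma 3(c), $\mathbb E[f(R)+4\theta_qw(W_\nu)]\le5\Phi_\nu$. By Markov's inequality, except with probability $(5/6)^m$, the retained copy satisfies
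$$f(R)+4\theta_qw(W_\nu)\le6\Phi_\nu. \tag{8}$$
Assume that (6) and (8) hold whenever a node is processed, and let $\mathrm{ALG}$ be the value returned.

Every set of size at most $2\lambda$ has value at most $3f(G)$, by Lemma 3(a,d). By Lemma 2(b), this includes all leaves of depth $P$. It remains to bound $f(X)$ for a leaf $X$ of depth $p<P$.

Start at the root. Whenever the current list contains the name of a deeper prefix of the node of $X$, move to that prefix, which is active in the next pass. Depth strictly increases, so within $P$ passes we stop at a processed prefix $\nu$ of depth $q\le p$.

If the list at $\nu$ contains the seal of $X$, then $X$ is a candidate. Otherwise, no piece of $X$ below $\nu$ is listed. The densities of these pieces multiply to $s_p/d_q\le2\theta_q$. Lemma 2(c), after rescaling, gives
$$w(X)\le4\theta_qw(W_\nu)+f(G)/8 .$$
Using Lemma 3(a), subadditivity, (8) and (6), we conclude that
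$$f(X)\le f(G)+f(R)+w(X)\le2f(G)+6\Phi_\nu\le20\,\mathrm{ALG}.$$
∎

## E Proof of Theorem 2

Take $N=T$, and use the rewards of Section 3.3. Note that $\Delta=\lambda/(2\tau)=2\sigma m/B$.

**The rewards are scaled matroid rank functions.** Let $\nu\ne\nu'$ be stale nodes of depths $p\le p'$, and let $\nu''$ be the depth-$p$ prefix of $\nu'$.

If $\nu$ and $\nu''$ have the same name, then $\nu\in\mathrm{Sh}(\nu')$, so $Y_\nu\cap Y_{\nu'}=\emptyset$. Otherwise, Lemma 2(b) and (1) give
$$|Y_\nu\cap Y_{\nu'}|\le|W_\nu\cap U_{\nu''}|\le2d_p\rho_pm\le\Delta .$$
Hence Lemma 6 applies.

**One feasible set is optimal in every round.** Let $X^*$ be any leaf of depth $1$ and epoch $N+1$. By Lemma 2(b), $|X^*|\ge s_1m/2=H$. For a stale node $\nu$ of depth $p$, the piece $U_\nu$ differs in kind or name from both pieces of $X^*$. Thus
$$|X^*\cap Y_\nu|\le|X^*\cap U_\nu|\le2s_1\rho_pm\le\Delta .$$
By Lemma 6(b), $f_t(X^*)=1$ for every $t$.

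**A large reward requires a later key.** Let $\nu$ be stale and let $e\in W_\nu$. Take the shallowest $\nu'\in\mathrm{Sh}(\nu)$ with $e\in W_{\nu'}$. Since $\mathrm{Sh}(\nu')\subseteq\mathrm{Sh}(\nu)$, we have $e\in Y_{\nu'}$. So at most $P$ of the sets $Y_{\nu'}$ cover $W_\nu$, and Lemma 6(a) gives $\mathrm{rk}_t(W_\nu)\le P\lambda$.

Every leaf of epoch at most $t$ lies in the region of a stale node. Sets of size at most $\lambda$ have rank at most $\lambda$. Therefore, for $S\in\mathcal K$,
$$f_t(S)>\frac{P\lambda}{H}=4P2^{-P}\quad\Longrightarrow\quad|S|>\lambda\text{ and }S\text{ lies in a leaf of epoch }j\ge t+1. \tag{9}$$

**The rewards have small circuits.** Let $D_t$ be the circuit that outputs $a_j$ on input $j\le t$, and $\bot$ otherwise. We evaluate $f_t$ from the description of $\mathcal K$ and $i\mathcal O(D_t)$.

The matroid has rank at most $H$. The greedy algorithm therefore reduces rank computation to sets $S$ with $|S|\le H+1$. For such a set, if $\mathrm{Decode}(\mathbf 1_S)$ does not list the name of $\nu$, then Lemma 2(c) and (1) give
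$$|S\cap Y_\nu|\le|S\cap U_\nu|\le2B^{-2}(H+1)+\lambda/8<\lambda/2 .$$
By Lemma 6(c), only stale nodes with listed names matter in (3). Using $D_t$, we identify these nodes, compute their sets $Y_\nu$, and enumerate their subsets of size at most the constant $\tau$. This is the circuit given to the learner. Its size is $m^{O_P(1)}$, independently of $T$.

**Later keys are hidden.** Choose the PRF keys and the obfuscator's coins at random.

*Claim.* For $2\le j\le N+1$, a polynomial-size circuit that receives the description of $\mathcal K$ and $i\mathcal O(D_1),\dots,i\mathcal O(D_{j-2})$ opens lock $j$ with negligible probability.

*Proof.* Success can be checked from the public lock. We modify the experiment three times, and each modification changes the success probability negligibly.

1. Puncture $F_1$ at $j-1$ and $F_2$ at $j$. In $\Pi$, use the punctured keys and hardwire the outputs at inputs $j-1$ and $j$. In each $D_s$ with $s\le j-2$, use the punctured key for $F_1$. All these circuits compute the same functions as before, so the security of $i\mathcal O$ applies.
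2. Replace $F_1(j-1)$ and $F_2(j)$ by independent uniform values when forming the hardwired outputs. The security of the punctured PRFs applies.
3. The exponent $a_{j-1}$ and its encryption coins are now uniform. They are used only in $g^{a_{j-1}}$ and in the encryptions of the bits of $\kappa_j$. Replace those ciphertexts by encryptions of zero. The semantic security of ElGamal applies.

In the last experiment, $\kappa_j$ is uniform, and the entire input can be sampled given only $g^{\kappa_j}$. Opening the lock thus computes a discrete logarithm. This proves the claim.

**Conclusion.** The play $S_t$ is computed in polynomial time from the description and $i\mathcal O(D_1),\dots,i\mathcal O(D_{t-1})$. Suppose its reward exceeds $4P2^{-P}$. By (9) and the membership test of Appendix D, we can then recover $\kappa_j$ for some $j\ge t+1$. Since $t-1\le j-2$, the claim shows that this has negligible probability for each pair $(t,j)$.

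There are polynomially many such pairs, and the total reward is at most $T$. Averaged over the keys and the obfuscator's coins, the expected total reward is therefore at most $4P2^{-P}T+o(1)$. Some fixed choice of keys and coins attains this bound. That choice determines the constraint and all reward circuits before play begins. ∎
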